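# THE SHARP TIMESTEP FOR THE SPECTRALLY TRUNCATED GRAPH ALLEN-CAHN SCHEME ON MANIFOLD DATA OF DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Bertozzi showed that the graph Allen-Cahn scheme with spectral truncation can require a timestep of order $1/N$ on a graph with $N$ vertices. They argued heuristically that graphs built from random samples behave better. We analyze such graphs, for the unnormalized Laplacian and without a fidelity term. Suppose the samples come from a smooth positive density on a closed manifold of dimension $d\ge3$, the $m$ retained eigenvalues are bounded, and $N$ is large depending on $m$. Then the timestep threshold for convergence from all initial data in $[-1,1]^N$ has order exactly $m^{-(1-1/d)}$. The divergence half of this result also holds for $d=2$. On spheres of dimension at least five, the labeling by two hemispheres already forces a timestep polynomially small in $m$. We also show that the worst case bound $1/N$ is sharp at every truncation level $2\le m\le N-1$.

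**Key words.** Allen-Cahn equation, spectral truncation, random geometric graphs, spectral projectors

**AMS subject classifications.** 65M12, 58J50, 68T10

## 1. Introduction.

Diffuse interface methods classify data by minimizing a Ginzburg-Landau energy on a similarity graph [2]. On large graphs the minimization is usually restricted to the span of a few eigenvectors of the graph Laplacian. This saves work but destroys the maximum principle. We ask how much the timestep has to shrink as a result.

Consider a graph on $N$ vertices with symmetric weights $w_{ij}\ge0$ and unnormalized Laplacian $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$ refer to the uniform *probability* measure on the vertices. Let $\phi^1,\dots,\phi^N$ be orthonormal eigenvectors with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{\phi^1,\dots,\phi^m\}$. For a timestep $dt$ and an interface parameter $\epsilon$, put

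$$\tau=dt/\epsilon,\qquad \Lambda=\epsilon^2\lambda_m,\qquad A=I+\tau\epsilon^2L,\qquad S=A^{-1}P.$$

The truncated scheme of [10, (4.1)] is

$$v^k=(1+\tau)u^k-\tau(u^k)^3,\qquad u^{k+1}=Sv^k. \tag{1.1}$$

Up to a constant factor, the Ginzburg-Landau energy is

$$E(u)=\frac{\epsilon^2}{2}\langle u,Lu\rangle+\frac14\|u^2-1\|_2^2.$$

We say that the scheme *converges* if $E(u^k)$ is nonincreasing for $k\ge1$ and $u^k$ tends to a critical point of $E|_V$. It *diverges* if $\|u^k\|_\infty\to\infty$.

For fixed $\epsilon$, bounded spectrum and $\|u^0\|_\infty\le1$, Luo and Bertozzi [10] obtain convergence when $\tau\le c/N$. They show with a specially weighted graph that the exponent is sharp for $m=2$, and leave $m>2$ open. In [10, §4.3] they suggest that the dependence on $N$ should disappear when the vertices are i.i.d. samples.

In the continuum, Li [9] proved stability of Fourier truncations with a timestep independent of $m$, and Wu and Yuan [16] obtained analogous results on spheres. There one fixes the diffusion coefficient and a sufficiently regular initial function, and then takes $m$ large enough to resolve them. Those results are not uniform over the class $\|u^0\|_\infty\le1$, which contains the label vectors used in classification.

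Our main result, Theorem 3.1, treats this class on large random geometric graphs over a closed $d$-dimensional manifold. For $d\ge3$ and bounded $\Lambda$, the threshold is

$$\tau\asymp m^{-(1-1/d)}.$$

So the dependence on $N$ does disappear. However, the instability found in [10] occurs on every such manifold, and its exponent approaches the worst case value $1$ as $d$ grows.

The linear phenomena behind this are classical. They are the growth of Lebesgue constants (see [8] for spheres and projective spaces) and the focusing of eigenfunction expansions studied by Pinsky [11]. We rely on estimates of Hörmander [7] and Sogge [12, 13, 14]. A tall first iterate does not by itself imply divergence, because $P$ might discard most of its cube. The main work is to exclude this at every later step.

## 2. Energy Method: $L^4$ and $L^6$ Estimates.

This section gives one criterion for convergence and one for divergence, valid on every graph. Both use the fact that $A^{-1}$ is symmetric, has nonnegative entries and fixes constants. It is therefore a contraction in every $L^p$.

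### 2.1. Convergence of the Scheme.

Let $K=\max_{v\in V\setminus\{0\}}\|v\|_4/\|v\|_2$, so that $1\le K\le N^{1/4}$.

**PROPOSITION 2.1 (Convergence Criterion).** *The scheme converges if $\|u^0\|_\infty\le1$ and*

$$\tau K^2\big(1+\sqrt\Lambda+\|Pv^0\|_4^2\big)\le 1/81.$$

*Proof.* Since $\tau\le1$, we have $\|v^0\|_\infty\le2$, and so $E(u^1)\le2\Lambda+\frac14(1+\|Pv^0\|_4^4)$. Thus $b=1+2\sqrt{E(u^1)}$ satisfies $\tau K^2b\le1/27$.

Suppose $k\ge1$ and $E(u^k)\le E(u^1)$. Then $\|u^k\|_4^2\le b$. By duality $\|Sf\|_4\le K^2\|f\|_{4/3}$, hence

$$\|u^{k+1}\|_4\le(1+\tau)\sqrt b+\tau K^2b^{3/2}\le3\sqrt b.$$

The increment $w=u^{k+1}-u^k$ satisfies $Aw=-\tau P\nabla E(u^k)$. Taylor's formula and Hölder's inequality give

$$E(u^{k+1})-E(u^k)\le-\frac{\|w\|_2^2}{\tau}+\frac32\max_{0\le t\le1}\|u^k+tw\|_4^2\,\|w\|_4^2\le-\frac{\|w\|_2^2}{2\tau}.$$

By induction the energy is nonincreasing and the iterates are bounded. Each decrease is at least a fixed multiple of $\|P\nabla E(u^k)\|_2\|w\|_2$, and it vanishes only if $w=0$. For a real analytic energy, a bounded sequence with these two properties has a limit [1]. The limit is critical because $w\to0$. □

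**Remark.** If $u^0$ consists of independent uniform signs, each $(Pu^0)_i$ is a Rademacher sum of variance at most one. Hence $\mathbb E\|Pu^0\|_4^4\le3$. With probability $0.99$, the condition $\tau\le c\,K^{-2}(1+\Lambda)^{-1/2}$ then suffices. For bounded $\Lambda$, this allows $\tau=cN^{-1/2}$ on every graph.

### 2.2. Divergence of the Scheme.

We rescale the measure. Choose $\nu>0$ such that the norms $|v|_p=\nu^{1/p}\|v\|_p$ satisfy

$$|v|_6\le|v|_2\qquad\text{for all }v\in V. \tag{2.1}$$

The choice $\nu=N$ always works.

**PROPOSITION 2.2 (Divergence Criterion).** *Assume (2.1), $\tau\le1$ and $0<\theta\le1$. The scheme diverges if*

$$|S(u^1)^3|_4\ge\theta|u^1|_6^3\qquad\text{and}\qquad\tau|u^1|_6^2\ge2000\,\theta^{-6}.$$

Write $(u,v)=\nu\langle u,v\rangle$, $|v|_A=(Av,v)^{1/2}$ and $q(v)=|v|_4/|v|_A$. We have $|Sf|_A\le|f|_2$ for all $f$. By (2.1) and interpolation, $|v|_4\le|v|_2\le|v|_A$ on $V$. The next lemma is the monotonicity underlying Boyd's power method [3].

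**LEMMA 2.3.** *If $v\in V\setminus\{0\}$ and $w=Sv^3$, then $|w|_A\ge q(v)^4|v|_A^3$ and $q(w)\ge q(v)$.*

*Proof.* Combine $|v|_4^4=(Aw,v)\le|w|_A|v|_A$ with $|w|_A^2=(v^3,w)\le|v|_4^3|w|_4$. □

*Proof.* [Proposition 2.2] For $k\ge1$ write $u^{k+1}=p_k+z_k$, where

$$p_k=-\tau S(u^k)^3,\qquad z_k=(1+\tau)A^{-1}u^k.$$

Set $a_k=|p_k|_A$, $r_k=|z_k|_6/a_k$, $\gamma=(\theta/2)^4$ and $\delta=\gamma\theta/56$. We claim that

$$q(p_k)\ge\frac\theta2+2^{-k}\theta,\qquad r_k\le2^{1-k}\delta,\qquad\tau a_k^2\ge\frac{2^{k+3}}{\gamma\delta}. \tag{2.2}$$

Let $\Gamma=\tau|u^1|_6^2$. From $\tau\theta|u^1|_6^3\le|p_1|_4\le a_1\le\tau|u^1|_6^3$ we get $q(p_1)\ge\theta$, $r_1\le2/(\theta\Gamma)$ and $\tau a_1^2\ge\theta^2\Gamma^3$. This gives (2.2) for $k=1$.

Assume (2.2) for $k$. Since $r_k\le1$, Hölder's inequality gives $|(u^{k+1})^3-p_k^3|_2\le7r_ka_k^3$. By Lemma 2.3, $w=Sp_k^3$ satisfies $|w|_A\ge\gamma a_k^3$. Therefore $p_{k+1}=-\tau(w+y)$ with $y\in V$ and

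$$|y|_A\le t|w|_A,\qquad t=7r_k/\gamma\le2^{-k-2}\theta.$$

Using Lemma 2.3 again,

$$q(p_{k+1})\ge\frac{q(p_k)-t}{1+t}\ge q(p_k)-2t,\qquad a_{k+1}\ge\frac{\gamma\tau a_k^3}{2}\ge\frac{2^{k+2}}{\delta}a_k.$$

Also $|z_{k+1}|_6\le2|u^{k+1}|_6\le4a_k$. These three estimates give (2.2) for $k+1$. Finally, $\tau|u^k|_6^3\ge a_k\to\infty$. □

### 2.3. A Counterexample at Every Truncation Level.

As a first application we settle the case $m>2$ of [10, §4.2].

**PROPOSITION 2.4.** *There is an absolute constant $C$ with the following property. For $N\ge4$ and $2\le m\le N-1$, there are a weighted graph with $\lambda_m<\lambda_{m+1}\le\lambda_N\le1$ and a vector with $\|u^0\|_\infty=1$ such that the scheme diverges whenever $C/N\le\tau\le\min\{1,1/\Lambda\}$.*

*Proof.* Take $\nu=N$, and let $N'$ be the largest even number at most $N-2$. Let $u^0$ vanish at the first two vertices, have $N'/2$ entries equal to each of $\pm1$, and vanish at any remaining vertex. Set

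$$\phi_\pm=\tfrac12(1,-1,0,\dots,0)\pm u^0/\sqrt{2N'}.$$

These are Euclidean unit vectors, orthogonal to each other and to $\mathbf 1$. Let $V$ be any $m$-dimensional space containing $\mathbf 1$ and $\phi_+$ and orthogonal to $\phi_-$. With $P$ the projection onto $V$, define

$$L=\tfrac12\big(I-\tfrac1N\mathbf 1\mathbf 1^t\big)+\tfrac1{4N}(I-P).$$

This symmetric matrix has negative off-diagonal entries and zero row sums, so it is a graph Laplacian. Its first $m$ eigenvectors span $V$.

We have $v^0=u^0$, so $u^1=\sqrt{N'/2}\,\phi_+/(1+\tau\Lambda)$. Hence $|u^1|_6^2\ge N'/32$ and $q(u^1)\ge8^{-1/2}$. By Lemma 2.3, Proposition 2.2 applies with $\theta=8^{-5/2}$ once $\tau N$ exceeds an absolute constant. □

## 3. Analysis of Spectral Truncation on Random Samples.

Let $M$ be a smooth, closed, connected, orientable submanifold of a Euclidean space, of dimension $d\ge2$. Let $x_1,x_2,\dots$ be i.i.d. with law $\mu$, which has a smooth positive density $\rho$ on $M$. The graph on $x_1,\dots,x_N$ has weights proportional to $\eta(|x_i-x_j|/h_N)$, with an arbitrary positive factor depending on $N$.

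We assume that $\eta\ge0$ is nonincreasing, supported in $[0,1]$ and Lipschitz there, with $\eta(1/2)>0$. We also assume $h_N\to0$ and $Nh_N^{d+4}/\log N\to\infty$. Unweighted proximity graphs are included.

**THEOREM 3.1 (Main Result).** *There are $c,C,m_0>0$, depending only on $M$ and $\rho$, such that almost surely the following holds for every $m\ge m_0$, all $N$ large enough depending on $m$ and the sample sequence, and every $\epsilon>0$.*

*(i) Let $\alpha=1-1/d$ if $d\ge3$, and $\alpha=5/8$ if $d=2$. The scheme converges from every $u^0\in[-1,1]^N$ if*

$$\tau\le c\min\{m^{-\alpha},(m\Lambda)^{-1/2}\}.$$

*(ii) There is a labeling $u^0\in\{-1,1\}^N$, independent of $\tau$ and $\epsilon$, from which the scheme diverges whenever*

$$Cm^{-(1-1/d)}\le\tau\le\min\{1,1/\Lambda\}.$$

For $d\ge3$, the two parts match as $m\to\infty$ whenever $\Lambda=O(m^{1-2/d})$. This includes the bounded spectrum assumption of [10]. For $d\ge4$ it also includes $\Lambda\asymp m^{2/d}$, which corresponds to a fixed diffusion coefficient in the continuum.

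### 3.1. The Continuum Projector.

The limiting operator is $\mathcal L=-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot\,)$, which is self-adjoint on $L^2(\mu)$. Let $e_j$ be any real orthonormal eigenbasis, with eigenvalues $\omega_1^2\le\omega_2^2\le\cdots$. Put $Q=\sqrt{\mathcal L}$ and $R=\omega_m$, so that $m\asymp R^d$ by Weyl's law. Let $\Pi$ project onto $\mathcal V=\operatorname{span}\{e_1,\dots,e_m\}$, and define

$$S_\kappa=(I+\kappa\mathcal L/R^2)^{-1}\Pi,\qquad0\le\kappa\le1.$$

Norms on $M$ refer to $\mu$. No constant below depends on $m$ or on the eigenbasis.

Fix $x_0\in M$ and coordinates centered at $x_0$ in which the principal symbol of $\mathcal L$ at $x_0$ is $|\xi|^2$. Let $\rho_0$ be the density of $\mu$ at the origin in these coordinates. We use three published estimates.

**(F1)** (Sogge [13].) For $\frac{2(d+1)}{d-1}\le p\le\infty$ and $t\ge0$,

$$\|\mathbf 1_{[t,t+1]}(Q)\|_{2\to p}\le C(1+t)^{\sigma(p)},\qquad\sigma(p)=\frac{d-1}2-\frac dp.$$

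In particular, $\sum_{\omega_j\in[t,t+1]}e_j(x)^2\le C(1+t)^{d-1}$.

**(F2)** (Hörmander [7, Theorem 4.4]; see also [6, §1.2].) For each $T$ and large $R$, uniformly in $|y|\le T$ and $0\le t\le R$,

$$\sum_{\omega_j\le t}e_j(y/R)e_j(x_0)=\frac1{(2\pi)^d\rho_0}\int_{|\xi|\le t}e^{iy\cdot\xi/R}\,d\xi+O_T(R^{d-1}).$$

By (F1), this remains true when the sum is restricted to $j\le m$.

**(F3)** (Sogge [14, Lemma 5.1.3].) Let $0\le g\in C_c^\infty(1,2)$. For every sufficiently small $s>0$, the kernel of $\int g(r)e^{irs(R-Q)}dr$ is $O_s(R^{(d-1)/2})$ uniformly on $M\times M$.

The next lemma is a form of Sogge's bounds for Riesz means [12]. Its proof is in the Appendix.

**LEMMA 3.2 (Projector Bounds).** *For $v\in\mathcal V$ we have $\|v\|_6\le CR^{d/3}\|v\|_2$ and $\|v\|_4\le CR^{d/4}\|v\|_2$. If $\|f\|_\infty\le1$, then $\|\Pi f\|_4\le CR^{(d-2)/4}$ for $d\ge3$, and $\|\Pi f\|_4\le CR^{1/8}$ for $d=2$.*

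### 3.2. Focusing.

Let $B(y)$ be the average of $e^{iy\cdot\xi}$ over the unit sphere in $\mathbb R^d$. We call $u$ a *$(C_0,T,\delta)$-peak of height $H>0$* if

$$\|u\|_6\le C_0HR^{-d/6},\qquad|u(y/R)-HB(y)|\le\delta H\quad\text{for }|y|\le T.$$

We first show that a fixed part of the cube of a peak survives truncation.

**LEMMA 3.3 (Cube of a Peak).** *For each $C_0$ there are $T,\delta,R_0,c_1>0$ such that, for $R\ge R_0$ and $\kappa\in[0,1]$, every $(C_0,T,\delta)$-peak $u$ of height $H$ satisfies*

$$\|S_\kappa u^3\|_4\ge c_1H^3R^{-d/4}.$$

*Proof.* We may take $H=1$. Let $k_\kappa=\sum_{j\le m}(1+\kappa\omega_j^2/R^2)^{-1}e_j(x_0)e_j$, so that $S_\kappa f(x_0)=\langle f,k_\kappa\rangle$. Define

$$\beta_\kappa(\xi)=\frac{\mathbf 1_{|\xi|\le1}}{1+\kappa|\xi|^2},\qquad\Psi_\kappa(y)=(2\pi)^{-d}\int\beta_\kappa(\xi)e^{iy\cdot\xi}d\xi.$$

Summation by parts in (F2) and Plancherel's theorem show that, as $R\to\infty$,

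$$\rho_0R^{-d}k_\kappa(y/R)\to\Psi_\kappa(y),\qquad\rho_0R^{-d}\|k_\kappa\|_2^2\to\int\Psi_\kappa^2, \tag{3.1}$$

uniformly in $\kappa$ and $|y|\le T$. Let $\Omega=\{y/R:|y|\le T\}\subset M$. Subtracting the contribution of $\Omega$ from the second limit gives

$$\rho_0R^{-d}\int_{M\setminus\Omega}k_\kappa^2\,d\mu\to\int_{|y|>T}\Psi_\kappa^2. \tag{3.2}$$

Since $B(y)=O(|y|^{-(d-1)/2})$, we have $B^3\in L^2(\mathbb R^d)$. Moreover, $B^3$ is the characteristic function of the sum $X$ of three independent uniform unit vectors. Plancherel's theorem gives

$$\int B^3\Psi_\kappa=\mathbb E\,\beta_\kappa(X)\ge\tfrac12\mathbb P(|X|\le1)=:2c_0.$$

Here $c_0>0$, because three unit vectors can sum to zero when $d\ge2$.

The family $\{\Psi_\kappa\}$ is compact in $L^2$, so its tails are uniformly small. Choose $T$ so large that $\int_{|y|\le T}B^3\Psi_\kappa\ge\frac74c_0$ and, by (3.2), for all large $R$ and all $\kappa$,

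$$\Big|\int_{M\setminus\Omega}Fk_\kappa\,d\mu\Big|\le\frac{c_0}2\qquad\text{whenever }\|F\|_2\le C_0^3R^{-d/2}. \tag{3.3}$$

Next choose $\delta$ small and $R_0$ large. Then (3.1) gives $\int_\Omega u^3k_\kappa\,d\mu\ge\frac32c_0$. By (3.3) with $F=u^3$, the function $w=S_\kappa u^3$ satisfies $w(x_0)\ge c_0$.

Now $w(x_0)=\langle w,k_0\rangle$ and $\|w\|_2\le\|u^3\|_2$. A second use of (3.3) gives $\int_\Omega wk_0\,d\mu\ge c_0/2$. By (3.1), $\|k_0\|_{L^{4/3}(\Omega)}\le C_TR^{d/4}$, and Hölder's inequality finishes the proof. □

We next construct bounded data that produce a tall peak.

**LEMMA 3.4 (Focusing Data).** *There is $C_0$ with the following property. Given $T,\delta>0$, there is $c_2>0$ such that for all large $R$ one can find a continuous $f$ with $\|f\|_\infty\le1$ for which each $S_\kappa f$, $\kappa\in[0,1]$, is a $(C_0,T,\delta)$-peak of height at least $c_2R^{(d-1)/2}$.*

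*Proof.* Fix $g$ as in (F3) with $\int g(r)\,dr/r=1$. The Schwartz function $\chi(t)=\int g(r)\sin(rt)\,dr$ satisfies $\int_0^\infty\chi=1$. For small $s\in(0,1)$ put

$$F=\sum_j\chi(s(R-\omega_j))\,e_j(x_0)e_j.$$

Taking imaginary parts in (F3) gives $\|F\|_\infty\le C_sR^{(d-1)/2}$. We have

$$S_\kappa F=\sum_{j\le m}a(\omega_j)e_j(x_0)e_j,\qquad a(t)=\frac{\chi(s(R-t))}{1+\kappa t^2/R^2}.$$

Split this sum into unit frequency intervals and apply (F1) with $p=6$ and $p=\infty$. The suprema of $|a|$ over these intervals sum to at most $C/s$. Hence, with $C$ independent of $s$,

$$\|S_\kappa F\|_6\le Cs^{-1}R^{d-1}R^{-d/6}. \tag{3.4}$$

The supremum and total variation of $a$ on $[0,R]$ are bounded independently of $s,R,\kappa$. Let $c_*=|\mathbb S^{d-1}|/((2\pi)^d\rho_0)$. Summation by parts in (F2), followed by the substitution $t=R-r/s$, gives

$$\begin{aligned}S_\kappa F(y/R)&=c_*\int_0^Ra(t)B(ty/R)\,t^{d-1}dt+O_T(R^{d-1})\\&=\frac{c_*R^{d-1}}{s(1+\kappa)}\big(B(y)+O_T(s)+o(1)\big).\end{aligned}$$

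Here $o(1)\to0$ as $R\to\infty$ with $s$ fixed, uniformly in $\kappa$ and $|y|\le T$.

Choose $s$ small depending on $T$ and $\delta$. For large $R$, the function $S_\kappa F$ is then a peak of height $c_*R^{d-1}/(s(1+\kappa))$. By (3.4), its constant $C_0$ does not depend on $s$. Take $f=F/(C_sR^{(d-1)/2})$. □

### 3.3. Proof of Theorem 3.1.

We use the convergence of eigenvalues from [4] and the uniform convergence of eigenvectors from [5, Theorem 2.6]. Together with the Borel-Cantelli lemma and the law of large numbers, they show that almost surely the following hold for every $m\ge2$.

- The empirical measures $\mu_N$ converge weakly to $\mu$.
- For $j\le m$, $\lambda_j/\lambda_m\to\omega_j^2/R^2$.
- Every subsequence has a further subsequence along which $\max_i|\phi^j(x_i)-e_j(x_i)|\to0$ for $j\le m$, for some orthonormal eigenbasis $e_j$.

Fix $m$ and a subsequence as in the last item. Identify $V$ with $\mathcal V$ through $\phi^j\leftrightarrow e_j$. The $L^4$ and $L^6$ norms and the map $v\mapsto Pv^3$ then converge to their continuum counterparts, uniformly on bounded sets. If $\tau\Lambda\to\kappa$, then $A|_V\to(I+\kappa\mathcal L/R^2)|_{\mathcal V}$.

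**LEMMA 3.5 (Tall Peaks Diverge).** *Given $C_0$, take $T,\delta,R_0$ from Lemma 3.3. There is $C_1$, independent of $m$, with the following property. Let $R\ge R_0$. Suppose that along the subsequence $\tau\le1$, $\tau\to\tau_\infty$, $\tau\Lambda\to\kappa\in[0,1]$, and $u^1$ tends to a $(C_0,T,\delta)$-peak of height $H$ with $\tau_\infty H^2\ge C_1$. Then the scheme diverges for all large $N$ in the subsequence.*

*Proof.* By Lemma 3.2, (2.1) holds for large $N$ with $\nu=CR^d$. By the definition of a peak and Lemma 3.3, for large $N$,

$$|u^1|_6\le C'H,\qquad c'H^3\le|S(u^1)^3|_4\le|u^1|_6^3,$$

where $c',C'$ depend only on $M,\rho,C_0$. Proposition 2.2 applies with $\theta=c'/(C')^3$ if $C_1$ is large enough. □

*Proof.* [Theorem 3.1] If an assertion failed for infinitely many $N$, it would fail along a subsequence as above. We may therefore work along such a subsequence.

(i) Suppose $\|g_N\|_\infty\le1$. Every weak limit point of the measures $g_N\mu_N$ has the form $f\mu$ with $|f|\le1$. So every limit point of $Pg_N$ has the form $\Pi f$ with $|f|\le1$. By Lemma 3.2, for large $N$,

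$$K^2\le Cm^{1/2},\qquad K^2\max_{\|g\|_\infty\le1}\|Pg\|_4^2\le Cm^\alpha.$$

Since $\|v^0\|_\infty\le2$, Proposition 2.1 gives (i).

(ii) Take $C_0$ from Lemma 3.4, then $T,\delta$ from Lemma 3.3, and then $f$ from Lemma 3.4. Let $f_N$ be the restriction of $f$ to the sample. An extreme point of the polytope

$$\{g\in[-1,1]^N:Pg=Pf_N\}$$

has at most $m$ coordinates in $(-1,1)$. Rounding these gives $u^0\in\{-1,1\}^N$ with $\|Pu^0-Pf_N\|_2\le\sqrt{m/N}$. Thus $Pu^0\to\Pi f$.

Suppose that for infinitely many $N$ some $\tau,\epsilon$ in the stated range did not give divergence. Pass to a subsequence on which $\tau\to\tau_\infty$ and $\tau\Lambda\to\kappa$. Since $v^0=u^0$, we have $u^1\to S_\kappa f$. This is a peak with $\tau_\infty H^2\ge Cc_2^2\,m^{-(1-1/d)}R^{d-1}$. The right side exceeds $C_1$ when $C$ is large, which contradicts Lemma 3.5. □

## 4. Two Counterexamples on the Sphere.

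The labels in Theorem 3.1(ii) are tuned to the cutoff frequency, and they are amplified by the first projection. On suitable spheres, a polynomial restriction remains when either feature is removed.

Let $M=\mathbb S^d$ with the uniform density. Only ratios of eigenvalues matter, so we take $\mathcal L=-\Delta$. Let $x_0$ be the north pole and $z=\cos\vartheta$ the height. For odd $n$, let $\mathcal V$ consist of the spherical polynomials of degree at most $n$. Then $m\asymp n^d$ and $R^2=n(n+d-1)$.

**PROPOSITION 4.1.** *There are $c,C,n_0>0$, depending only on $d$, such that almost surely the following hold for odd $n\ge n_0$ and all $N$ large enough depending on $n$ and the sample sequence.*

*(i) (Hemisphere labels.) Let $u^0_i=\operatorname{sign}z(x_i)$. If $d\ge5$, the scheme diverges for*

$$Cm^{-(1-3/d)}\le\tau\le\min\{1,c/\Lambda\}.$$

*If $d\ge7$, it converges for $\tau\le c\min\{m^{-(1-3/d)},(m\Lambda)^{-1/2}\}$.*

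*(ii) (Data already in $V$.) If $d\ge3$ is odd, there is $u^0\in V$ with $\|u^0\|_\infty\le1$ from which the scheme diverges for*

$$Cm^{-(\frac13-\frac1{2d})}\le\tau\le\min\{1,c/\Lambda\}.$$

Let $G_n$ be the orthogonal polynomial of degree $n$ for the weight $(1-z^2)^{d/2-1}$, normalized by $G_n(1)=1$. Put $D_n=(1+n\sin\vartheta)^{-(d-1)/2}$. For $j=1,2$, [15, Theorems 7.32.2 and 8.1.1] give

$$|G_{n+j}(z)|\le CD_n,\qquad G_{n+j}(\cos(|y|/R))\to B(y)\ \text{ locally uniformly}. \tag{4.1}$$

Direct integration gives $\|D_n\|_p\le Cn^{-d/p}$ for $p>2d/(d-1)$. The following computations are carried out in the Appendix.

**LEMMA 4.2.** *(a) Let $d\ge5$ and $v=\Pi\operatorname{sign}z$. There is a real $H$ with $|H|\asymp n^{(d-3)/2}$ such that $|v|\le C\log n+C|H|D_n$, and $v(y/R)/H\to B(y)$ locally uniformly.*

*(b) Let $d\ge3$ be odd, $n>d$, $\tau\le1$ and $f=(\cos\vartheta+\cos n\vartheta)/3$. Then*

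$$v:=\Pi\big((1+\tau)f-\tau f^3\big)=HG_{n+2}+O(1),\qquad H\asymp\tau n^{(d-1)/2}.$$

*Proof.* [Proposition 4.1] In (ii), take $u^0=Pf_N$, where $f_N$ samples the function in Lemma 4.2(b). Since $f\in\mathcal V$ and $|f|\le2/3$, we have $\|u^0\|_\infty\le1$ for large $N$.

Argue along subsequences as in Section 3.3, with $\tau$ and $\tau\Lambda$ convergent. In both cases $Pv^0$ tends to the corresponding $v$ of Lemma 4.2. In (i) this uses that the equator is a null set. The scheme is odd in $u^0$, so we may assume $H>0$.

In (i), $Hn^{-d/6}/\log n\to\infty$ because $d\ge5$. In (ii), the lower bound on $\tau$ gives $H\ge n^{d/6}$ if $C$ is large. In both cases, therefore,

$$\|v\|_6\le C_0HR^{-d/6},\qquad\|v\|_\infty\le C_0H,$$

with $C_0$ depending only on $d$. Take $T,\delta$ from Lemma 3.3. For large $n$, the function $v$ is a $(C_0,T,\delta/2)$-peak.

The resolvent of $-\Delta$ is a contraction in $L^6$ and $L^\infty$. Bernstein's inequality along great circles gives $\|\Delta v\|_\infty\le dn^2\|v\|_\infty$. Hence $\|S_\kappa v-v\|_\infty\le d\kappa C_0H$. For $\kappa\le c$ with $c$ small, $S_\kappa v$ is thus a $(C_0,T,\delta)$-peak.

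In (i), $\tau H^2\asymp\tau m^{1-3/d}$. In (ii), $\tau H^2$ is at least a constant times $n^{1/2}$. Lemma 3.5 gives both divergence statements.

Finally, for $d\ge7$, Lemma 4.2(a) gives $\|v\|_4^2\le Cn^{d/2-3}$. Since $K^2\le Cn^{d/2}$, the convergence statement follows from Proposition 2.1. □

## 5. Discussion.

For large samples from a closed manifold of dimension $d\ge3$ and bounded retained eigenvalues, the $1/N$ restriction of [10] improves to $m^{-(1-1/d)}$ and no further. Keeping more eigenvectors thus shrinks the timestep that is safe for all labelings. The offending labelings are not typical. By the remark in Section 2.1, uniformly random labels converge with probability $0.99$ at the larger timestep $cm^{-1/2}$. Yet on spheres of dimension at least seven, the hemisphere labeling needs a timestep of smaller order than that.

Several questions remain. For $d=2$ we only place the threshold between $m^{-5/8}$ and $m^{-1/2}$, up to constants. We do not know the sharp exponent for bounded data in $V$. We have not quantified how large $N$ must be in terms of $m$, and we have not treated normalized Laplacians or fidelity terms.

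## 6. Appendix.

*Proof.* [Lemma 3.2] Let $p=6$, or let $p=4$ and $d\ge3$. Then (F1) applies and $\sigma=\sigma(p)>0$. By the Cauchy-Schwarz inequality, any multiplier $a$ satisfies

$$\|a(Q)\|_{2\to p}^2\le C\sum_{l\ge0}(1+l)^{2\sigma}\sup_{[l,l+1]}|a|^2. \tag{6.1}$$

Taking $a=\mathbf 1_{[0,R]}$ and $p=6$ gives the first claim. The second follows from $\|v\|_4\le\|v\|_2^{1/4}\|v\|_6^{3/4}$.

Let $\zeta$ be an even Schwartz function with $\int\zeta=1$ and $\hat\zeta$ supported in $[-1,1]$. Choose $J$ with $2^J\le R<2^{J+1}$. Put $a_j=\mathbf 1_{[-R,R]}*2^{-j}\zeta(2^{-j}\cdot)$. Set $\psi_j=a_j-a_{j+1}$ for $0\le j<J$, and $\psi_J=a_J$.

For $t\ge0$ and every $l$ we have $|\psi_j(t)|\le C_l(1+2^{-j}|t-R|)^{-l}$. So (6.1) gives $\|\psi_j(Q)\|_{2\to p}\le C2^{j/2}R^\sigma$. Also, $\psi_j$ is even and its Fourier transform is supported in $[-2^{-j},2^{-j}]$. By finite propagation speed, the kernel of $\psi_j(Q)$ is supported within distance $C2^{-j}$ of the diagonal.

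Cover $M$ by $O(2^{jd})$ balls of radius $2^{-j}$, and let $|f|\le1$. On each ball, $\psi_j(Q)f$ depends only on a piece of $f$ with $L^2$ norm $O(2^{-jd/2})$. Summing $p$-th powers over the balls gives

$$\|\psi_j(Q)f\|_p\le C2^{jd/p}2^{-jd/2}2^{j/2}R^\sigma=C2^{-j\sigma}R^\sigma.$$

These bounds sum to $CR^\sigma$. The remaining operators $\mathbf 1_{[0,R]}(Q)-a_0(Q)$ and $\Pi-\mathbf 1_{[0,R]}(Q)$ have $2\to p$ norm $O(R^\sigma)$, by (6.1) and (F1) respectively. Hence $\|\Pi f\|_p\le CR^{\sigma(p)}$.

For $d\ge3$, take $p=4$. For $d=2$, interpolate between $\|\Pi f\|_6\le CR^{1/6}$ and $\|\Pi f\|_2\le1$. □

*Proof.* [Lemma 4.2] We use the standard asymptotics of Gegenbauer polynomials [15, §4.7 and Theorem 8.21.8].

(a) The function $v$ is an odd polynomial in $z$ of degree at most $n$. Let $r$ be a polynomial of degree less than $n$. The derivative of $r(z)(1-z^2)^{d/2}$ is $(1-z^2)^{d/2-1}$ times a polynomial of degree at most $n$. Integration by parts therefore gives

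$$\int_{-1}^1v'r\,(1-z^2)^{d/2}dz=2r(0). \tag{6.2}$$

By (6.2) and parity, $zv'$ is orthogonal to all polynomials of degree less than $n$ for the weight $(1-z^2)^{d/2}$. Thus $zv'=HG'$ for a constant $H$, where $G=G_{n+1}$.

Let $\pi_k$ be the orthonormal polynomials for this weight. Equation (6.2) gives $v'(0)=2\sum_{k<n}\pi_k(0)^2\asymp n$. The differential equation for $G$ gives

$$v'(0)=HG''(0)=-H(n+1)(n+d)G(0).$$

Since $|G(0)|\asymp n^{-(d-1)/2}$, we get $|H|\asymp n^{(d-3)/2}$.

On $[0,1/2]$ we have $|HG'|\le C$ and $|HG''|\le Cn$. Hence $|v'|\le C\min\{n,1/z\}$ and $|v|\le C\log n$ there. For $z\ge1/2$, integration by parts gives

$$v(z)=\frac{HG(z)}z+H\int_{1/2}^z\frac{G(t)}{t^2}\,dt+O(\log n).$$

By (4.1), the integral is $O(D_n)$ and also tends to zero uniformly. Both assertions now follow from (4.1) and the oddness of $v$.

(b) The product formulas for cosines give

$$27f^3=\tfrac34\cos(n+2)\vartheta+\tfrac34\cos(2n-1)\vartheta+\tfrac34\cos(2n+1)\vartheta+\tfrac14\cos3n\vartheta+r,$$

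where $r\in\mathcal V$ is bounded independently of $n$. For odd $d$, the volume factor $\sin^{d-1}\vartheta$ is a cosine polynomial of degree $d-1$. Hence $\Pi\cos k\vartheta=0$ for $k\ge n+d$, which removes the three highest frequencies.

By parity, $\Pi\cos(n+2)\vartheta=\cos(n+2)\vartheta-\gamma_nG_{n+2}$, where $\gamma_n$ is the ratio of the two leading coefficients in $z$. The leading coefficient of $G_k$ has order $2^kk^{-(d-1)/2}$, so $\gamma_n\asymp n^{(d-1)/2}$. The claim follows with $H=\tau\gamma_n/36$. □

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] A. L. Bertozzi and A. Flenner. Diffuse interface models on graphs for classification of high dimensional data. *Multiscale Modeling & Simulation*, 10(3):1090–1118, 2012.

[3] D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra and its Applications*, 9:95–101, 1974.

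[4] J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. *Applied and Computational Harmonic Analysis*, 60:123–175, 2022.

[5] J. Calder, N. García Trillos, and M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. *SIAM Journal on Mathematical Analysis*, 54(1), 2022. arXiv:2007.06679.

[6] Y. Canzani and B. Hanin. Scaling limit for the kernel of the spectral projector and remainder estimates in the pointwise Weyl law. *Analysis & PDE*, 8(7), 2015. arXiv:1411.0658.

[7] L. Hörmander. The spectral function of an elliptic operator. *Acta Mathematica*, 121:193–218, 1968.

[8] A. Kushpel. Lebesgue constants on compact manifolds. arXiv:1505.00190, 2015.

[9] D. Li. Effective maximum principles for spectral methods. *Annals of Applied Mathematics*, 37(2):131–290, 2021.

[10] X. Luo and A. L. Bertozzi. Convergence analysis of the graph Allen-Cahn scheme. Report, UCLA. Revised as: Convergence of the graph Allen-Cahn scheme, *Journal of Statistical Physics*, 167:934–958, 2017. Section and equation numbers refer to the report.

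[11] M. A. Pinsky. Pointwise Fourier inversion and related eigenfunction expansions. *Communications on Pure and Applied Mathematics*, 47:653–681, 1994.

[12] C. D. Sogge. On the convergence of Riesz means on compact manifolds. *Annals of Mathematics*, 126:439–447, 1987.

[13] C. D. Sogge. Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. *Journal of Functional Analysis*, 77:123–138, 1988.

[14] C. D. Sogge. *Fourier Integrals in Classical Analysis*. Cambridge University Press, 1993.

[15] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

[16] H.-N. Wu and X. Yuan. Breaking quadrature exactness: A spectral method for the Allen-Cahn equation on spheres. arXiv:2305.04820, 2023.
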